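# A Short Proof of the Propagation Stability Criterion for Network Synchronization Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Roy, Sarker, and Xue gave a sufficient condition for disturbances to attenuate across cutsets in a network of identical, diffusively coupled linear subsystems. The condition is that the synchronization manifold is asymptotically stable and certain local closed-loop frequency responses have gain at most one. A shorter proof is presented, which like the original theorem covers multivariable subsystems, all nonnegatively weighted digraphs, and all finite horizons. Under these hypotheses, in a network started from rest, each subsystem other than the source has either zero output energy or an incoming neighbor with *strictly* larger energy. The cutset inequality then follows by looking at a single vertex. The argument also dispenses with stability of the local loops, which the original proof uses without establishing it.

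## I. Introduction

A network that synchronizes may still amplify a local disturbance as it travels between subsystems. For chains, this effect is the subject of string stability [2], a notion that has been carried over to trees and other networks [3]. For arbitrary digraphs, Roy, Sarker, and Xue [1] introduced *propagation stability*, which asks that no output energy beyond a cutset exceed the largest output energy on the cutset. Their main theorem derives this property from stability of the synchronization manifold and a local gain bound.

The proof in [1], the only one known to us, has three stages. Parseval's theorem and convexity first bound each subsystem's energy by a weighted average of its neighbors' energies. The case in which this average equals the largest of those energies is then examined. Finally, that equality analysis is used to enlarge a set of vertices repeatedly until it meets the cutset. Sarker and Roy [4] used averaging, an equality analysis, and iteration in the same way for discrete-time networks with scalar states. Related local conditions appear in work on output synchronization of input-feedforward passive agents [5] and on string stability with several predecessors [6].

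This article gives a simpler proof of the theorem of [1] under its original hypotheses. There are two contributions:

1) The local energy inequality is shown to be strict whenever the energy is nonzero, because the local loop attenuates high frequencies. The equality analysis and the graph iteration are therefore unnecessary.

2) Parseval's theorem is applied to a trajectory that is continued past the horizon along a stable mode of the network. No stability analysis of the local loops is then needed.

The view of a subsystem as a filter acting on an average of outputs, and the use of Parseval's theorem, are taken from [1]. The continuation in 2) adapts the *minimal stability* device of Popov and Yakubovich from absolute stability theory [7], [8]. The strictness in 1) rests on the classical principle that also prevents a nonzero signal from being both time-limited and band-limited (see, e.g., [9]).

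Sections II and III recall the model and the stability notion. Section IV contains the proof, and Section V gives two examples.

## II. Model

The network synchronization model of [1] consists of $N$ subsystems with states $x_i\in\mathbb R^n$ and outputs $y_i\in\mathbb R^m$:

$$
\dot x_i=Ax_i+B\Big(\alpha\sum_{j\ne i}g_{ij}(y_j-y_i)+\gamma_iw_i\Big),\qquad y_i=Cx_i. \tag{1}
$$

The weights satisfy $g_{ij}\ge0$, and $\alpha$ is a real coupling strength. A disturbance acts at one source $s$, so $\gamma_s=1$ and $\gamma_i=0$ for $i\neq s$. The disturbance may be any locally integrable signal, which covers the class allowed in [1].

The network graph has an edge from $j$ to $i$ when $g_{ij}>0$, and $j$ is then called an *incoming neighbor* of $i$. The Laplacian $L$ has entries $l_{ij}=-g_{ij}$ for $j\neq i$, and its diagonal holds the weighted in-degrees $l_{ii}=\sum_{j\ne i}g_{ij}$.

One standard fact [10], [11] about the synchronization manifold $x_1=\dots=x_N$ is needed. If $N\ge2$ and the manifold is asymptotically stable, then

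$$
A-\alpha\lambda BC\ \text{ is Hurwitz for some eigenvalue $\lambda$ of $L$.} \tag{2}
$$

Indeed, $v\mapsto vL$ preserves the space of complex row vectors with zero sum, so this space contains an eigenvector, $vL=\lambda v$. Without disturbance, $\xi=\sum_i v_ix_i=\sum_i v_i(x_i-x_1)$ satisfies $\dot\xi=(A-\alpha\lambda BC)\xi$ and tends to zero. Its possible initial values span $\mathbb C^n$, which gives (2).

## III. Propagation Stability Definition

Disturbance responses are taken from the zero initial state. For a horizon $T>0$, write

$$
\|f\|_T^2=\int_0^T|f(t)|^2\,dt,\qquad E_i(T)=\|y_i\|_T^2,
$$

where $|\cdot|$ is the Euclidean norm on real or complex vectors.

Suppose the vertices are partitioned into sets $\mathcal V_1,\mathcal V_C,\mathcal V_B$, with $s\notin\mathcal V_B$ and with no edge from $\mathcal V_1$ to $\mathcal V_B$. Then $\mathcal V_C$ is called a *separating cutset* for $s$.

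**Definition 1** ([1]). The model (1) is *propagation stable* if its synchronization manifold is asymptotically stable and

$$
E_b(T)\le\max_{c\in\mathcal V_C}E_c(T) \tag{3}
$$

for all sources, disturbances, separating cutsets, horizons $T>0$, and vertices $b\in\mathcal V_B$. A maximum over the empty set is read as zero.

## IV. Propagation Stability Analysis

The criterion involves the local feedback transfer matrices

$$
H_i(\zeta)=k_iC(\zeta I-A+k_iBC)^{-1}B,\qquad k_i=\alpha l_{ii}.
$$

**Theorem 1** ([1, Theorem 1]). *Suppose that 1) the synchronization manifold of (1) is asymptotically stable, and 2) $\sup_\omega\sigma_{\max}(H_i(\mathrm j\omega))\le1$ for $i=1,\dots,N$. Then the model is propagation stable.*

*Proof.* If the graph has no edges, only the source responds and (3) is trivial. Otherwise, let $d=\max_i l_{ii}>0$ and $k=\alpha d$. The matrix $P=[p_{ij}]=I-L/d$ is nonnegative with unit row sums, and every subsystem $i\ne s$ obeys

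$$
\dot x=Ax+kB(z-y),\qquad y=Cx,\qquad x(0)=0, \tag{4}
$$

with input $z_i=\sum_jp_{ij}y_j$. The transfer matrix $H$ of (4) is the local transfer matrix of a vertex of in-degree $d$, so its gain on the imaginary axis is at most one. With $\lambda$ as in (2), the number $\mu=1-\lambda/d$ is an eigenvalue of $P$, so $|\mu|\le1$.

Fix $i\ne s$ with $E_i(T)>0$. Drive (4) with $z=z_i$ on $[0,T]$, so that $y=y_i$ there, and with the possibly complex feedback $z=\mu y$ afterward. For $t>T$ we have $\dot x=(A-\alpha\lambda BC)x$, so $x$, $y$, and $z$ decay exponentially. The Laplace transforms $Y$ and $Z$ are thus analytic in an open half-plane containing the imaginary axis, and $Y=HZ$. Hence

$$
|Y(\mathrm j\omega)|\le|Z(\mathrm j\omega)|.
$$

This is strict for almost all large $\omega$, because $H(\mathrm j\omega)\to0$ and $Z$ has only isolated zeros ($Z\not\equiv0$ since $y\not\equiv0$). Parseval's theorem therefore gives

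$$
0<\int_0^\infty\big(|z|^2-|y|^2\big)\,dt
=\|z_i\|_T^2-\|y_i\|_T^2-(1-|\mu|^2)\int_T^\infty|y|^2\,dt .
$$

By $|\mu|\le1$ and the triangle inequality,

$$
\|y_i\|_T<\|z_i\|_T\le\sum_jp_{ij}\|y_j\|_T. \tag{5}
$$

The right side is an average over $i$ and its incoming neighbors. So *some incoming neighbor of $i$ has strictly larger energy than $i$.*

Now let $b$ have the largest energy in $\mathcal V_B$. If $E_b(T)=0$, then (3) holds throughout $\mathcal V_B$. Otherwise, since $b\neq s$, it has an incoming neighbor with larger energy. That neighbor is not in $\mathcal V_B$, by the choice of $b$. It is not in $\mathcal V_1$, which sends no edge to $\mathcal V_B$. It therefore lies in $\mathcal V_C$, and (3) follows. $\blacksquare$

The matrix $P$ is the familiar Perron matrix of consensus theory [12]. Here it lets a single filter serve every vertex, including those without incoming neighbors.

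In [1], the input to each local loop is switched off after time $T$, which corresponds to $\mu=0$. The Parseval computation there presumes that $H_i$ is stable, and condition 2) alone does not imply this (see Section V). If one assumes that the matrices $A-k_iBC$ are Hurwitz, then $\mu=0$ works in the proof above as well, and (2) can be deleted. The only purpose of (2) is to avoid that extra assumption.

The proof also yields strict attenuation at no further cost.

**Corollary 1.** *Under the hypotheses of Theorem 1, fix a source, a disturbance, and a finite horizon $T$. If $E_b(T)>0$, then there is a directed path from the source to $b$ along which the energy strictly decreases. In particular, (3) is strict whenever $E_b(T)>0$.*

*Proof.* Starting from $b$, use (5) to move to an incoming neighbor of larger energy, and repeat. No vertex can recur, and the process can stop only at $s$. If $b\in\mathcal V_B$, the resulting path must meet $\mathcal V_C$. $\blacksquare$

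### A. SISO Case

The Nyquist-plot test of [1, Theorem 3] follows as it does there. Suppose that the subsystem is single-input single-output (SISO), with $G(\zeta)=C(\zeta I-A)^{-1}B$, and that $k=\alpha d>0$. Then $H_i=k_iG/(1+k_iG)$ with $0\le k_i\le k$, and

$$
|1+k_iG|^2-|k_iG|^2=1+2k_i\operatorname{Re}G.
$$

Condition 2) thus says that $\operatorname{Re}G(\mathrm j\omega)\ge-1/(2k)$ wherever $G(\mathrm j\omega)$ is finite. Together with asymptotic stability of the manifold, this bound gives propagation stability.

## V. Examples

The first example shows that strict attenuation needs no gain margin. Take the damped planar subsystem $G(\zeta)=1/(\zeta^2+\delta\zeta)$ considered in [1], with $\alpha,\delta>0$, on a connected graph with symmetric weights and $N\ge2$. The manifold is asymptotically stable, since $\zeta^2+\delta\zeta+\alpha\lambda$ is Hurwitz for every $\lambda>0$. Also,

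$$
|H_i(\mathrm j\omega)|^2=\frac{k_i^2}{k_i^2+(\delta^2-2k_i)\omega^2+\omega^4},
$$

so condition 2) is the damping requirement $\delta^2\ge2\alpha d$ found in [1]. Under this requirement, every local loop has peak gain exactly one, attained at $\omega=0$. Corollary 1 nevertheless gives strict attenuation of nonzero responses on every finite horizon.

The second example shows that the energy inequality does not follow from the gain bound alone. Take two scalar subsystems with $A=3$, $B=C=\alpha=1$, $g_{21}=1$, and $g_{12}=0$. Then $H_1=0$ and $H_2(\zeta)=1/(\zeta-2)$, so condition 2) holds, although $H_2$ and the manifold are unstable. The disturbance $w_1(t)=1-3t$ produces

$$
y_1(t)=t,\qquad y_2(t)=\tfrac14\big(e^{2t}-1-2t\big).
$$

Hence $E_2(T)>E_1(T)$ for large $T$, and (3) fails for the cutset $\{1\}$. A proof of Theorem 1 must therefore use condition 1) in the energy estimate itself. In the proof above, it enters through the choice of $\mu$.

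## References

[1] S. Roy, S. Sarker, and M. Xue, "Propagation stability concepts for network synchronization processes," arXiv:2210.04370, 2022.

[2] D. Swaroop and J. K. Hedrick, "String stability of interconnected systems," *IEEE Transactions on Automatic Control*, vol. 41, no. 3, pp. 349–357, 1996.

[3] S. Stüdli, M. M. Seron, and R. H. Middleton, "Network systems and string stability," arXiv:1702.05826, 2017.

[4] S. Sarker and S. Roy, "On the spatial pattern of input-output metrics for a network synchronization process," arXiv:2207.10868, 2022.

[5] A. V. Proskurnikov and M. Mazo Jr., "Simple synchronization protocols for heterogeneous networks: beyond passivity (extended version)," arXiv:1703.02937, 2017.

[6] S. B. Mudhangulla and O. M. Anubi, "Generalized string-stability criteria for consensus protocols," arXiv:2604.21329, 2026.

[7] V. M. Popov, *Hyperstability of Control Systems*. Springer, 1973.

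[8] V. A. Yakubovich, "Popov's method and its subsequent development," *European Journal of Control*, vol. 8, pp. 200–208, 2002.

[9] D. Slepian and H. O. Pollak, "Prolate spheroidal wave functions, Fourier analysis and uncertainty, I," *Bell System Technical Journal*, vol. 40, no. 1, pp. 43–63, 1961.

[10] L. M. Pecora and T. L. Carroll, "Master stability functions for synchronized coupled systems," *Physical Review Letters*, vol. 80, no. 10, pp. 2109–2112, 1998.

[11] J. A. Fax and R. M. Murray, "Information flow and cooperative control of vehicle formations," *IEEE Transactions on Automatic Control*, vol. 49, no. 9, pp. 1465–1476, 2004.

[12] R. Olfati-Saber, J. A. Fax, and R. M. Murray, "Consensus and cooperation in networked multi-agent systems," *Proceedings of the IEEE*, vol. 95, no. 1, pp. 215–233, 2007.
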